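# Estimating Mixed Memberships without Rank Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Per-node guarantees for the Mixed Membership Stochastic Blockmodel (MMSB) assume that the $K\times K$ connectivity matrix has full rank. They deteriorate polynomially in $K$ and in the smallest singular value of that matrix. We show that for assortative networks the problem is governed by a different quantity. The *separation* $\Gamma$ is the least distance that a node's row of edge probabilities moves per unit $\ell_1$ change of its memberships. A model with pure nodes is identifiable if and only if $\Gamma>0$. Suppose that edge probabilities are at most $\rho$, expected degrees are at most $d$, and each node has boundedly many memberships. Then the minimax error of the worst node is of constant order when $\Gamma^2\lesssim\rho\sqrt d$, and of order $\min\{1,\sqrt{\rho\log n}/\Gamma\}$ when $\Gamma^2\gtrsim\rho\sqrt d$. This rate is attained in polynomial time, for any rank, any community sizes, and an unknown $K$ that may be of order $n$. The proof rests on a row-wise eigenvector bound that needs neither low rank nor an eigengap, and on a corner-finding method whose error does not depend on the number of corners. As an application, we exhibit Dirichlet models with $n/2$ communities in which every node is estimated consistently at poly-logarithmic degree.

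## 1 Introduction

A researcher publishes on several topics, and a protein takes part in several pathways. When communities are described this finely there are a great many of them, and their connection patterns need not be linearly independent. Thousands of research topics may interact through a few dozen broad themes. This paper asks when the memberships of every node can still be recovered.

We use the Mixed Membership Stochastic Blockmodel [2]. Node $i$ has a membership vector $\theta_i$ in the probability simplex $\mathcal S_K\subset\mathbb R^K$, and $\Theta$ is the $n\times K$ matrix with rows $\theta_i^T$. Given a symmetric $B\in[0,1]^{K\times K}$ and $\rho\in(0,1]$, we observe
$$P=\rho\,\Theta B\Theta^T,\qquad A_{ij}=A_{ji}\sim\mathrm{Bernoulli}(P_{ij})\quad\text{independently for } i\le j. \tag{1}$$
A node is *pure* if it belongs to a single community. We call the model *assortative* if $B$ is positive semidefinite.

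Mao, Sarkar and Chakrabarti [21] gave the first error bound that holds for every node. If $B$ has full rank and each community has a pure node, the rows of the leading eigenvectors of $P$ lie in a simplex with the pure nodes at its corners. They combine this with a row-wise eigenvector bound. For balanced communities their error is $\tilde O\big(\psi(P)K^{1.5}/(\lambda^*(B)\sqrt{n\rho})\big)$, where $\lambda^*(B)$ is the smallest singular value of $B$ and $\psi(P)\le 2K^2$. The same simplex underlies [19, 25] and the later work on optimal rates and inference [7, 18, 24]. Moment methods [3] replace pure nodes by a Dirichlet prior, and also take $B$ to have full rank.

The rank condition cannot simply be deleted. By Theorem 2.1 of [21], the model is not identifiable if the rows of $B$ are affinely dependent and some node belongs to all $K$ communities. That theorem leaves open the case in which no node does. Cammarata and Ke [10] observed that $B$ remains identifiable when its rows are the vertices of a polytope, but they assume full rank to identify $\Theta$.

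Algorithms for separable matrix factorization [4, 9, 17] and for latent polytopes [8] locate corners without linear independence. Their guarantees involve the number of corners or the diameter of the polytope, and they concern the corners rather than the weights. For disjoint communities, Vu [31] gives conditions on the distances between rows of $P$, with terms that grow with $K$.

Our contributions are the following.

**Identifiability:** Theorem 2.1 gives a necessary and sufficient condition for every $B$. This settles the case left open in [21].

**Recovery algorithm:** We estimate the $\ell_1$ distances between membership vectors by convex programming, before locating any corner. The number of communities, the corners and the memberships then follow with a loss of a factor 6.

**Node-wise error bound:** We prove a row-wise eigenvector bound for an arbitrary matrix $P$ (Theorem 3.1). For assortative models it gives a per-node error in which $K$, the rank and the eigenvalues of $P$ do not appear (Theorem 3.3).

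**Optimality:** For bounded overlap we find the recovery threshold and the minimax rate up to constants (Theorem 3.5). At this level of generality the spectral threshold is information-theoretic, and no algorithm of any running time improves on it.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $d$ | bound on expected degrees | $W$ | $\rho\Theta B$, so that $W\theta_i=Pe_i$ |
| $\eta$ | $\sqrt{\rho\log n}$ | $H$ | $A-P$ |
| $\Gamma,\ \Gamma_\delta$ | separation, Eq (2) | $\omega$ | bound on $\rho(B_{kk}+B_{ll}-2B_{kl})$ |
| $s$ | memberships per node | $\Pi_t$ | projector on eigenvectors of $A$ with $\lvert\lambda\rvert\ge t$ |

*Table 1: Notation.*

## 2 Notations, Identifiability and Algorithms

We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive constants that may change from line to line, and $\lesssim$ hides such a constant. In probabilistic statements, $n$ exceeds a constant. The loss is the error of the worst node,
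$$\mathcal L(\hat\Theta,\Theta)=\min_\pi\max_{i}\sum_k|\hat\theta_{ik}-\theta_{i\pi(k)}|.$$
Here $\pi$ ranges over permutations, and the narrower matrix is padded with zero columns. The rows of an estimate are probability vectors, so $\mathcal L\le2$.

**Assumption 2.1.** We have $n>K\ge2$, and every community has a pure node.

We fix one pure node in each community and call these nodes the *anchors*. They are unknown to the algorithm.

### 2.1 Identifiability

For $0<\delta\le1$, let $\mathcal H_\delta$ be the set of vectors $h=\theta-\theta_i$ with $i\in[n]$, $\theta\in\mathcal S_K$ and $\|h\|_1=\delta$. Define the separation at scale $\delta$, and the separation, by
$$\Gamma_\delta=\min_{h\in\mathcal H_\delta}\frac{\|Wh\|}{\delta},\qquad \Gamma=\inf_{\delta>0}\Gamma_\delta . \tag{2}$$
Thus $\|W(\theta-\theta_i)\|\ge\Gamma\|\theta-\theta_i\|_1$ for all $i$ and all $\theta\in\mathcal S_K$. Only directions that keep an actual node inside the simplex are counted. In this respect $\Gamma$ is an analogue of the compatibility constant in sparse regression [29].

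A model is *identifiable* if every model that has the same $P$, $\rho$ and $K$ and satisfies Assumption 2.1 is a relabeling of it.

**Theorem 2.1.** *Under Assumption 2.1, the following are equivalent.*

*(a) The model is identifiable.*

*(b) For every $i$, the only $\theta\in\mathcal S_K$ with $B\theta=B\theta_i$ is $\theta_i$.*

*(c) For every $i$, the columns $Be_k$ with $\theta_{ik}>0$ are affinely independent, and some face of the convex hull of the columns of $B$ contains $Be_k$ exactly for these $k$.*

*(d) $\Gamma>0$.*

The proof is in Appendix A. The equivalence of (b) and (c) is the link between nonnegative sparse recovery and neighborly polytopes found by Donoho and Tanner [13]. A cyclic polytope in dimension $2s$ can have any number of vertices, and every $s$ of them span a face. So a matrix $B$ of rank $2s+1$ can identify arbitrarily many communities if each node belongs to at most $s$ of them.

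### 2.2 Algorithm

We embed node $i$ as $\hat x_i=\Pi_tAe_i$. Up to an isometry, this is the $i$-th row of the retained eigenvectors, scaled by their eigenvalues. We then collect all the ways of writing node $i$ approximately as a mixture of nodes:
$$\mathcal R_i=\Big\{\lambda\in\mathcal S_n:\ \Big\|\sum_j\lambda_j\hat x_j-\hat x_i\Big\|\le2\varepsilon\Big\}. \tag{3}$$
Two nodes have similar memberships when they have similar representations. A node is nearly pure when all of its representations use nodes similar to itself. We call the resulting method Corners from Representations (CoRep).

> **Algorithm 1 (CoRep).** Input: sets $\mathcal R_1,\dots,\mathcal R_n\subset\mathcal S_n$ and a number $\delta$.
> 1. For all $i,j$, compute $D(i,j)=\min\{\|\lambda-\lambda'\|_1:\lambda\in\mathcal R_i,\ \lambda'\in\mathcal R_j\}$.
> 2. Call $i$ a *candidate* if $\max_{\lambda\in\mathcal R_i}\sum_j\lambda_jD(i,j)\le3\delta$.
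> 3. Join two candidates if $D(i,j)<1$. Let $\mathcal C_1,\dots,\mathcal C_{\hat K}$ be the connected components.
> 4. For each $i$, take any $\lambda\in\mathcal R_i$ supported on the candidates, and set $\hat\theta_{ik}=\sum_{j\in\mathcal C_k}\lambda_j$.

With the sets (3), the algorithm solves $O(n^2)$ second-order cone programs, which we treat as solved exactly. If a step is infeasible, the output is arbitrary.

**Lemma 2.2.** *Let $\delta<1/12$. Suppose that each $\mathcal R_i$ is compact and that*

*(i) $\mathcal R_i$ contains a vector supported on the anchors;*

*(ii) every $\lambda\in\mathcal R_i$ satisfies $\|\Theta^T\lambda-\theta_i\|_1\le\delta$.*

*Then CoRep returns $\hat K=K$ and $\mathcal L(\hat\Theta,\Theta)\le6\delta$.*

*Proof.* The map $\Theta^T$ is an $\ell_1$ contraction, and it is an isometry on vectors supported on the anchors. Hence (i) and (ii) give
$$\big|D(i,j)-\|\theta_i-\theta_j\|_1\big|\le2\delta .$$

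Suppose $\theta_i=e_k$. The function $\|\theta-e_k\|_1=2(1-\theta_k)$ is affine on $\mathcal S_K$. So every $\lambda\in\mathcal R_i$ has
$$\sum_j\lambda_jD(i,j)\le\|\Theta^T\lambda-e_k\|_1+2\delta\le3\delta ,$$
and all pure nodes are candidates. For any $i$, the vector in (i) shows that the maximum in Step 2 is at least $\min_k\|\theta_i-e_k\|_1-2\delta$. So every candidate is within $5\delta$ of some $e_k$.

Two candidates near the same $e_k$ have $D\le12\delta<1$. Two candidates near different ones have $D\ge2-12\delta>1$. The components therefore correspond to the communities. Step 4 is feasible by (i), and its output is within $5\delta$ of $\Theta^T\lambda$. Now apply (ii). ∎

## 3 Main results

Section 3.1 bounds the row-wise error of the embedding, and Section 3.2 converts this into bounds on $\hat\Theta$. Section 3.3 shows that these bounds are optimal. Section 3.4 treats Dirichlet memberships.

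### 3.1 Row-wise eigenvector error bounds

**Assumption 3.1.** Every row sum of $P$ is at most $d$, where $\log n\le d\le n\rho$.

For $t>0$, put
$$Y=P(P^2+t^2I)^{-1/2},\qquad \ell_t=\max_i\|Ye_i\|^2,\qquad N_t=(\sqrt d+\log n)\sqrt{\ell_t}+\eta .$$
The quantity $\ell_t$ is a largest ridge leverage score [14]. It replaces both the rank and the delocalization of the eigenvectors.

**Theorem 3.1 (Row-wise error).** *Let $P$ be any symmetric matrix with entries in $[0,\rho]$ that satisfies Assumption 3.1. For every $M\ge1$ there is $C_0=C_0(M)$ with the following property. If $t\ge C_0(\sqrt d+\log n)$, then with probability at least $1-n^{-M}$ we have $\|H\|\le t/8$ and*

*(a) $\max_i\|\Pi_tHe_i\|\le C_0N_t$;*

*(b) $\max_i\|\Pi_te_i\|\le C_0(\sqrt{\ell_t}+\eta/t)$;*

*(c) $\|(I-\Pi_t)v\|\le3t\,\|(P^2+t^2I)^{-1/2}v\|$ for all $v\in\mathbb R^n$.*

**Remark 3.1 (No eigengap).** The bounds in [1, 15, 20, 21] compare an empirical eigenspace with a population eigenspace that is isolated by a gap. Here $P$ may have eigenvalues on both sides of $t$ and arbitrarily close to it, so $\Pi_t$ need not be near any fixed projector. This does no harm. By (a), $\hat x_i$ is close to $\Pi_tW\theta_i$, and a linear map preserves mixtures whether or not it is random.

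### 3.2 Consistency of estimated quantities

The first result allows any symmetric $B$. Here $C_0=C_0(2)$.

**Theorem 3.2.** *Let Assumptions 2.1 and 3.1 hold. Let $t\ge C_0(\sqrt d+\log n)$, $\varepsilon\ge C_0N_t$ and $0<\delta<1/12$. Suppose that*
$$\|Wh\|>3t\,\|(P^2+t^2I)^{-1/2}Wh\|+4\varepsilon\qquad\text{for all }h\in\mathcal H_\delta. \tag{4}$$
*Then with probability at least $1-n^{-2}$, CoRep with the sets (3) returns $\hat K=K$ and $\mathcal L(\hat\Theta,\Theta)\le6\delta$.*

**Remark 3.2 (Comparison to [21]).** Take $t$ to be one sixth of the smallest nonzero singular value of $P$. Then (4) holds once $\delta\Gamma>8\varepsilon$, and $\ell_t\le1/\lambda_K(\Theta^T\Theta)$. Suppose that $B$ has full rank, $\lambda_K(\Theta^T\Theta)\gtrsim n/K$ and $n\rho\ge\log^2n$. Then $\Gamma\gtrsim\rho\lambda^*(B)\sqrt n/K$, and
$$\mathcal L\lesssim \frac{K\sqrt{K+\log n}}{\lambda^*(B)\sqrt{n\rho}} .$$
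This is the bound of [21] without the factor $\psi(P)$, and in $\ell_1$ rather than $\ell_2$. If instead $B$ is a fixed matrix of any rank and $\lambda_K(\Theta^T\Theta)\gtrsim n$, every identifiable model is estimated with error $O(\sqrt{\log n/(n\rho)})$.

For assortative models the spectrum can be eliminated altogether.

**Assumption 3.2.** $B$ is positive semidefinite, and $\rho(B_{kk}+B_{ll}-2B_{kl})\le\omega$ for all $k,l$, where $0<\omega\le2\rho$.

The choice $\omega=2\rho$ is always allowed.

**Theorem 3.3 (Any rank, any $K$, any overlap).** *There are absolute constants $C_1,C_2$ such that the following holds under Assumptions 2.1, 3.1 and 3.2. Suppose that*
$$C_2\Big(\frac{\omega\sqrt d}{\Gamma_\delta^2}+\frac{\sqrt{\rho\log n}}{\Gamma_\delta}\Big)\le\delta<\frac1{12}. \tag{5}$$
*Run CoRep with $t=C_1(\sqrt d/\delta+\log n)$ and $\varepsilon=C_1(\delta\omega\sqrt d+\rho\log n)^{1/2}$. Then $\hat K=K$ and $\mathcal L(\hat\Theta,\Theta)\le6\delta$ with probability at least $1-n^{-2}$.*

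In particular, the error $O(\omega\sqrt d/\Gamma^2+\sqrt{\rho\log n}/\Gamma)$ is attainable in polynomial time. When the overlap is bounded, the first term only has to be below a constant. It then disappears from the rate.

**Theorem 3.4 (Bounded overlap).** *Let Assumptions 2.1, 3.1 and 3.2 hold, and let each $\theta_i$ have at most $s$ nonzero entries. There is a constant $C_s$ with the following property. If the separation is at least $\Gamma$ and*
$$\Gamma^2\ge C_s(\omega\sqrt d+\rho\log n),$$
*then an algorithm that is given $(s,\rho,\omega,\Gamma)$ and runs in time $n^{O(s^2)}$ returns, with probability at least $1-n^{-2}$,*
$$\hat K=K\qquad\text{and}\qquad\mathcal L(\hat\Theta,\Theta)\le C_s\frac{\sqrt{\rho\log n}}{\Gamma}.$$

The algorithm is CoRep with different sets $\mathcal R_i$. They are constructed in Appendix B.

**Remark 3.3 (Application to Stochastic Blockmodels).** Take $K$ blocks of size $m$, with edge probability $p$ inside blocks and $q<p$ across. Then $\Gamma^2\asymp m(p-q)^2$ and $\omega=2(p-q)$. Rounding $\hat\Theta$ recovers the blocks exactly once $m^2(p-q)^2\gtrsim mp\log n+nq$. This is the polynomial-time condition of Chen and Xu [11]. Theorem 3.3 extends it to arbitrary assortative $B$, arbitrary sizes and overlap.

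**Remark 3.4 (Many small communities).** Let $B=I$ and $s=O(1)$. Suppose each community has at least $m$ pure nodes and total weight $O(m)$. Then $\Gamma^2\gtrsim\rho^2m$ and the degrees are $O(\rho m)$, so the error is $O(\sqrt{\log n/(\rho m)})$. Logarithmic degree therefore suffices for a small constant error, even with $K\asymp n/\log n$. In this example Assumption 3.1 of [21] requires degree of order at least $K$.

### 3.3 Optimality

Let $\mathcal M$ be the class of models on $n$ nodes, with any $K$, that satisfy Assumptions 2.1, 3.1 and 3.2, have at most $s$ memberships per node, and have separation at least $\Gamma$. Put $R^*=\inf_{\hat\Theta}\sup_{\mathcal M}\mathbb E\,\mathcal L(\hat\Theta,\Theta)$.

**Theorem 3.5 (Minimax risk).** *Fix $s\ge2$. There are constants $c,C$, depending only on $s$, such that the following holds. Suppose that $\omega=2\rho$ or $d=n\rho$, and that $0<\Gamma^2\le c\,d\omega^2/\rho$. Then*
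$$R^*\asymp\begin{cases}1&\text{if }\ \Gamma^2\le c\,\omega\sqrt d,\\[2pt] \min\big\{1,\ \sqrt{\rho\log n}/\Gamma\big\}&\text{if }\ \Gamma^2\ge C\omega\sqrt d.\end{cases}$$
*The first lower bound needs only matrices $B$ of rank $O(\log n)$ when $d=n\rho$.*

Up to constants, $\omega=2\rho$ and $d=n\rho$ are the only two cases. Indeed, if $\max_{k,l}B_{kl}=1$ and $\omega\le\rho/16$, then all entries of $B$ are at least $7/16$, so $d\asymp n\rho$. Also, every model has $\Gamma^2\le d\rho$. So for $\omega=2\rho$ the theorem covers the whole range of $\Gamma$, up to a constant.

For equal blocks, exhaustive search succeeds well below the polynomial-time condition of Remark 3.3 [11]. Theorem 3.5 shows that this advantage vanishes in the worst case once $B$ may be singular. The next result shows that separation alone is not enough without assortativity, even in dense graphs.

**Proposition 3.6.** *Consider the models in which all nodes are pure, $B$ has rank at most $C\log n$ but may be indefinite, and $\Gamma^2\ge c\,n\rho^2/\log n$. For suitable absolute constants and every $\rho$, the minimax risk over this class is at least $0.4$.*

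Both results are proved in Appendix C.

### 3.4 Application to Dirichlet Prior

As in [21], take one pure node per community, and draw the other $n-K$ vectors independently from $\mathrm{Dirichlet}(\alpha_0\mathbf 1/K)$, with $\alpha_0$ fixed. Let each community be described by $r$ random traits:
$$B=\tfrac12(\mathbf 1\mathbf 1^T+\Xi\,\Xi^T),\qquad \Xi\in\{\pm r^{-1/2}\}^{K\times r}\text{ uniformly random}.$$

**Corollary 3.7.** *There is $C=C(\alpha_0)$ such that the following holds. If $K\le n/2$ and $C\log^2n\le r\le K/(C\log n)$, then CoRep achieves*
$$\mathcal L(\hat\Theta,\Theta)\le \frac{C\,r\log n}{\sqrt{n\rho}}$$
*with probability $1-O(n^{-2})$.*

The proof is in Appendix D. With $r\asymp\log^2n$, all nodes are estimated consistently once $n\rho\gg\log^6n$, even for $K=n/2$. The Dirichlet result of [21] requires full rank, and for assortative $B$ it requires $n\rho\gtrsim K^4$.

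These models are almost surely not identifiable, because a Dirichlet vector has no zero entries. There is no contradiction: $\Gamma=0$, but $\Gamma_\delta$ is large at every scale $\delta\ge4/n$.

## 4 Analysis

We prove Theorems 3.1 to 3.3 here. Like [21], we control powers of the noise matrix and use a contour integral. Our contour surrounds only the spectrum of $H$, so the positions of the eigenvalues of $P$ are irrelevant. The series (10) below is the Neumann expansion used in [15]. The Schur complement step is standard in random matrix theory [16] and is related to the leave-one-out method [1].

We use two known inequalities. Each fails with probability at most $n^{-M'}$, for any fixed $M'$, with constants depending on $M'$. The first is $\|H\|\lesssim\sqrt d$, which holds since $d\ge\log n$ [5, Corollary 3.12 and Remark 3.13]. The second says that for a real or complex matrix $F$ independent of $h_i:=He_i$,
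$$\|Fh_i\|\lesssim(\sqrt d+\log n)\max_j\|Fe_j\|+\eta\|F\|. \tag{6}$$
This is Talagrand's inequality [22, Theorem 4] for the norm of $\sum_jH_{ij}Fe_j$. The mean of that norm is at most $\sqrt d\max_j\|Fe_j\|$, the weak variance is at most $\rho\|F\|^2$, and each summand has norm at most $\max_j\|Fe_j\|$.

### 4.1 Row-wise Concentration

*Proof of Theorem 3.1.* Write $\Pi=\Pi_t$. For large $C_0$ we may assume $\|H\|\le C\sqrt d\le t/8$.

**Part (c).** We have $\|(I-\Pi)P\|\le\|(I-\Pi)A\|+\|H\|\le2t$. Hence $\|(I-\Pi)(P^2+t^2I)^{1/2}\|^2\le5t^2$, which gives (c).

If $t>n$, then $\Pi=0$ and (a) and (b) are trivial. So assume $t\le n$.

**The resolvent of the noise.** Let $z\in\mathbb C$ with $|z|=t/2$, and put $R=(zI-H)^{-1}$. Then
$$\|R\|\le\frac4{3|z|},\qquad |zR_{ii}-1|\le\|H\|\|R\|\le\min\Big\{\frac13,\ \frac{C\sqrt d}t\Big\}.$$
In particular, $|R_{ij}|\le2|R_{ii}|$. Let $R^{(i)}$ be the resolvent of $H$ with row and column $i$ removed, padded with zeros. The Schur complement formulas give
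$$Re_i=R_{ii}\big(e_i+R^{(i)}h_i\big),\qquad R^{(i)}e_j=Re_j-\frac{R_{ij}}{R_{ii}}Re_i. \tag{7}$$

Put $L=\max_j\|YRe_j\|$. The second identity gives $\max_j\|YR^{(i)}e_j\|\le3L$. Apply (6) with $F=YR^{(i)}$, setting $F=0$ if the minor of $H$ has norm above $t/8$. This $F$ is independent of $h_i$, and $\|F\|\le3/t$ because $\|Y\|\le1$. We obtain
$$\|YR^{(i)}h_i\|\lesssim(\sqrt d+\log n)L+\eta/t. \tag{8}$$
By a union bound, (8) holds for all $i$ and for $n^3$ equally spaced points $z$ on the circle.

Inserting (8) in the first identity of (7) gives
$$L\le\frac Ct\Big(\sqrt{\ell_t}+(\sqrt d+\log n)L+\frac\eta t\Big).$$
For large $C_0$, the coefficient of $L$ on the right is at most $1/2$. So $L\lesssim(\sqrt{\ell_t}+\eta/t)/t$, and the left side of (8) is $O(N_t/t)$. Using (7) once more,
$$\|Y(zR-I)e_i\|\le|zR_{ii}-1|\sqrt{\ell_t}+|zR_{ii}|\,\|YR^{(i)}h_i\|\lesssim N_t/t .$$

The matrix $zR-I=\sum_{m\ge1}(H/z)^m$ is 1-Lipschitz in $\arg z$, and $N_t/t\ge n^{-3/2}$. So the last bound holds on the whole circle. Cauchy's formula for the coefficients of this series gives
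$$\|YH^me_i\|\lesssim(t/2)^m\,N_t/t\qquad\text{for all }m\ge1. \tag{9}$$

**Parts (a) and (b).** Let $A^+$ be the inverse of $A$ on the range of $\Pi$, and zero on its orthogonal complement. Then $\|A^+\|\le1/t$ and $\Pi=A^+P+A^+\Pi H$. Iterating,
$$\Pi=\sum_{m\ge0}(A^+)^{m+1}PH^m. \tag{10}$$
We have $\|A^+P\|\le1+\|H\|/t\le9/8$, so $\|A^+(P^2+t^2I)^{1/2}\|\le2$. Since $P=(P^2+t^2I)^{1/2}Y$, Eq (10) gives
$$\|\Pi v\|\le2\sum_{m\ge0}t^{-m}\|YH^mv\|\qquad\text{for every }v .$$
Taking $v=He_i$ and using (9) gives (a). Taking $v=e_i$ gives $\|\Pi e_i\|\le2\sqrt{\ell_t}+CN_t/t$, which implies (b). ∎

### 4.2 From Rows to Memberships

*Proof of Theorem 3.2.* By Theorem 3.1(a), $\|\hat x_i-\Pi_tW\theta_i\|\le\varepsilon$ for all $i$. So the vector that places $\theta_i$ on the anchors lies in $\mathcal R_i$. This is condition (i) of Lemma 2.2.

For (ii), let $\lambda\in\mathcal R_i$ and $h=\Theta^T\lambda-\theta_i$. Then $\|\Pi_tWh\|\le4\varepsilon$. Suppose $\|h\|_1>\delta$. By convexity of $\mathcal S_K$, the vector $h'=\delta h/\|h\|_1$ lies in $\mathcal H_\delta$, and $\|Wh'\|\le4\varepsilon+\|(I-\Pi_t)Wh'\|$. By Theorem 3.1(c), this contradicts (4). ∎

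Assortativity controls both the signal lost below the threshold and the leverage above it.

**Lemma 4.1.** *Let Assumptions 2.1 and 3.2 hold, and let $\mathbf 1^Th=0$. Then*
$$\rho h^TBh\le\frac\omega4\|h\|_1^2,\qquad t\|(P^2+t^2I)^{-1/2}Wh\|\le\sqrt{\frac{t\omega}8}\,\|h\|_1,\qquad \sqrt{\ell_t}\le\frac1{\sqrt n}+\sqrt{\frac\omega{2t}} .$$

*Proof.* The vector $2h/\|h\|_1$ is a convex combination of vectors $e_k-e_l$. Each of these has length at most $\sqrt\omega$ in the seminorm defined by $\rho B$. This proves the first bound.

Since $P\succeq0$ and $x^2/(x^2+t^2)\le x/(2t)$ for $x\ge0$, we have $Y^2\preceq P/(2t)$. Let $x\in\mathbb R^n$ place $h$ on the anchors, so that $Wh=Px$ and $x^TPx=\rho h^TBh$. The second bound follows from $t^2\|Yx\|^2\le t\,x^TPx/2$.

For the third bound, write $e_i=\mathbf 1/n+x$. Then $\|Y\mathbf 1/n\|\le n^{-1/2}$. The vector $\Theta^Tx$ sums to zero and has $\ell_1$ norm at most 2, so $\|Yx\|^2\le\omega/(2t)$. ∎

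*Proof of Theorem 3.3.* We have $\log n\le d\le n\rho$, $\omega\le2\rho$ and $t\ge\log n$. Lemma 4.1 therefore gives
$$N_t\lesssim\sqrt{d\omega/t}+\eta\lesssim(\delta\omega\sqrt d+\eta^2)^{1/2}.$$
So $\varepsilon\ge C_0N_t$ for large $C_1$. By the same lemma, the right side of (4) is at most
$$2\delta\sqrt{t\omega}+4\varepsilon\lesssim(\delta\omega\sqrt d+\eta^2)^{1/2}.$$
The left side is at least $\delta\Gamma_\delta$, and (5) gives $\delta^2\Gamma_\delta^2\ge\frac12C_2(\delta\omega\sqrt d+\eta^2)$. For large $C_2$, Theorem 3.2 applies. ∎

## 5 Conclusion

For assortative networks with pure nodes and bounded overlap, the memberships of all nodes can be recovered, in the minimax sense, exactly when $\Gamma^2$ exceeds a constant multiple of $\omega\sqrt d+\rho\log n$. The optimal error is then of order $\sqrt{\rho\log n}/\Gamma$, whatever the rank and the number of communities.

For growing overlap, Theorem 3.3 reaches the same threshold in polynomial time, but we do not claim that its first term is the optimal rate. Our algorithms take bounds on the model parameters as input. The results are theoretical, and we have not tested the algorithms on data.

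# Appendix

## A Identifiability

*Proof of Theorem 2.1.* The anchors give $\Theta$ full column rank, so $W$ and $B$ have the same kernel.

**(b) implies (a).** Let $(\Theta',B')$ be another model for $P$. Let $T$ be the $K\times K$ matrix formed by the rows of $\Theta$ at the anchors of $\Theta'$. Column $i$ of $P$ is the $\theta_i'$-mixture of the columns of $P$ at those anchors, so $WT^T\theta_i'=W\theta_i$. By (b), $\Theta=\Theta'T$.

Restricting to the anchors of $\Theta$ gives $I=T'T$ with $T'$ stochastic. A stochastic matrix with a nonnegative inverse is a permutation matrix, so $T$ is one. Finally, $B'$ is determined by $P$ and $\Theta'$.

**(a) implies (b).** Suppose $B\theta=B\theta_i$ with $\theta\ne\theta_i$. Replacing $\theta_i$ by $\theta$ changes neither $\Theta B$ nor $P$. If the anchors can be chosen to avoid $i$, this is a valid model. It is not a relabeling, because the anchors keep their memberships.

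Otherwise $i$ is the only pure node of some community $k$, and $Be_k$ is a convex combination of the other columns. Substituting this combination in every membership vector removes community $k$ without changing $P$. Since $n>K$, some node $j$ is not an anchor. Make $j$ the only member of a new community, and read the new $\rho B$ from $P$ at the new anchors. This model has $K$ communities and generates $P$. In it, $i$ is not the only pure node of any community, so it is not a relabeling.

**(b) is equivalent to (c).** Under (c), any $\theta$ with $B\theta=B\theta_i$ is supported on the columns in the face. Affine independence then gives $\theta=\theta_i$.

Conversely, $B\theta_i$ lies in the relative interior of some face, so it is a strictly positive convex combination of all the columns in that face. Under (b), these columns are exactly the support of $\theta_i$. An affine dependence among them would give a second representation.

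**(b) is equivalent to (d).** The cone generated by $\mathcal S_K-\theta_i$ is polyhedral, hence closed. By compactness, $\|Wh\|/\|h\|_1$ is bounded away from zero on this cone exactly when the cone meets $\ker W$ only at $0$. ∎

## B Proof of Theorem 3.4

Implied constants in this section depend on $s$ but not on $C_s$. Put $t=\Gamma^2/(8\omega)$ and $u=(s+1)^2$. Then $t\ge(C_s/16)(\sqrt d+\log n)$ and $\eta\le\Gamma/\sqrt{C_s}$.

The sets (3) test the whole length of a residual, and so they pay for noise in every retained direction. Here we test the residual only against combinations of a few rows of $A$.

For $U\subset[n]$ with $|U|\le u$, let $J_U$ be the coordinate projector that sets the entries in $U$ to zero. Let $\Pi_U$ be the spectral projector of $J_UAJ_U$ at threshold $t$, and put $Z_U=\Pi_U-\operatorname{diag}(\Pi_U)$. Both matrices have norm at most 1, vanish on the rows and columns in $U$, and are independent of $(h_a)_{a\in U}$.

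Call $x\in\mathbb R^n$ *admissible* for $U$ if it is supported in $U$, sums to zero and has $\|x\|_1\le2$. For admissible $x,y$, define
$$Q_U(x,y)=(Ax)^TZ_U(Ay),\qquad S_U(y)=\|\Pi_UAy\|+\Gamma .$$

**Lemma B.1.** *With probability at least $1-n^{-2}$, the following hold for all $U$ and all admissible $x,y$.*

*(a) $|Q_U(x,y)-(Px)^TZ_U(Py)|\lesssim\eta\,(\|Px\|+\|Py\|+\Gamma)$.*

*(b) $S_U(y)\asymp\|Py\|+\Gamma$.*

*(c) If $v=W(\theta-\theta_i)$ with $\theta\in\mathcal S_K$, then $v^TZ_Uv\ge\|v\|^2/2$.*

*Proof.* Each event below fails with probability at most an arbitrarily large fixed power of $1/n$, so it suffices to treat one $U$. Write $Z=Z_U$.

**Leverage.** Apply Theorem 3.1(b) to $J_UAJ_U$. The leverage bound of Lemma 4.1 holds for $J_UPJ_U$ with $n-|U|$ in place of $n$, by averaging over the nodes outside $U$. So $L:=\max_j\|\Pi_Ue_j\|$ satisfies $L\lesssim n^{-1/2}+\sqrt{\omega/t}+\eta/t$. Hence
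$$L\log n\lesssim\eta,\qquad L\sqrt d\lesssim\Gamma. \tag{11}$$
The columns of $Z$ have norm at most $L$, and its entries are at most $L^2$ in absolute value. Condition on $\Pi_U$. By (6) and (11), $\|\Pi_Uh_a\|$ and $\|Zh_a\|$ are $O(\Gamma)$ for all $a\in U$.

**Part (a).** For a fixed vector $f$, Bernstein's inequality gives
$$|f^Th_a|\lesssim\eta\|f\|+\|f\|_\infty\log n. \tag{12}$$
For fixed $v$ we have $\|Zv\|_\infty\le L\|v\|$, so $|v^TZh_a|\lesssim\eta\|v\|$. Apply this to an orthonormal basis of the span of $\{Pe_b:b\in U\}$. The terms of $Q_U$ that are linear in $H$ are then $O(\eta(\|Px\|+\|Py\|))$, uniformly in $x$ and $y$.

For the quadratic terms, (12) with $f=Ze_j$ gives $\|Zh_b\|_\infty\lesssim\eta L$. If $a\ne b$, the coordinates of $h_a$ and $h_b$ outside $U$ are independent. So (12) with $f=Zh_b$ gives
$$|h_a^TZh_b|\lesssim\eta\Gamma+\eta L\log n\lesssim\eta\Gamma .$$
Since $Z$ has zero diagonal, the tail of $h_a^TZh_a$ is bounded, up to absolute constants, by that of $h_a^TZh_a'$ with $h_a'$ an independent copy [12]. So the same bound holds for $a=b$.

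**Parts (b) and (c).** Let $X=\sqrt\rho\,\Theta B^{1/2}$. Then
$$\|(I-\Pi_U)J_UX\|^2=\|(I-\Pi_U)J_UPJ_U(I-\Pi_U)\|\le2t .$$
Let $\mathbf 1^Th=0$. We have $Wh=X\sqrt\rho B^{1/2}h$, and the entries of $Wh$ are at most $\rho\|h\|_1$ in absolute value. With Lemma 4.1, for large $C_s$,
$$\|(I-\Pi_U)Wh\|\le\Big(\sqrt{t\omega/2}+\rho\sqrt u\Big)\|h\|_1\le\frac\Gamma2\|h\|_1. \tag{13}$$
Taking $h=\Theta^Ty$ and using $\|\Pi_UHy\|\lesssim\Gamma$ gives (b). For (c), Eq (13) and the definition of $\Gamma$ give $\|(I-\Pi_U)v\|\le\|v\|/2$. So $v^TZv\ge(3/4-L^2)\|v\|^2$, and $L^2\lesssim1/\log n$ by (11). ∎

*Proof of Theorem 3.4.* A *grid vector* is one whose entries are multiples of $n^{-2}$. Let $\mathcal R_i$ consist of the grid vectors $\lambda\in\mathcal S_n$ with at most $s$ nonzero entries that satisfy
$$|Q_U(\lambda-e_i,y)|\le C'\eta\,S_U(y) \tag{14}$$
for every $U\supset\operatorname{supp}\lambda\cup\{i\}$ with $|U|\le u$ and every admissible grid vector $y$. The constant $C'$ depends only on $s$. These sets can be listed, and CoRep run on them, in time $n^{O(s^2)}$.

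Rounding a vector with at most $u$ nonzero entries to the grid, keeping its sum and not enlarging its support, moves it by at most $2u/n^2$ in $\ell_1$. Its image under $P$ then moves by at most $\eta$.

Place $\theta_i$ on the anchors and round it to a grid vector $\lambda\in\mathcal S_n$. Then $\|P(\lambda-e_i)\|\le\eta$. By Lemma B.1(a) and (b), Eq (14) holds for large $C'$. This is condition (i) of Lemma 2.2.

For (ii), let $\lambda\in\mathcal R_i$ and $h=\Theta^T\lambda-\theta_i$, and suppose $a:=\|h\|_1>0$. Put $v=Wh/a$, so that $\|v\|\ge\Gamma$ and $P(\lambda-e_i)=av$. The vector $h$ has at most $s^2+s$ nonzero entries. Place $h/a$ on the anchors and round it to $y$, so that $\|Py-v\|\le\eta$. Some $U$ of size at most $u$ contains $i$ and the supports of $\lambda$ and $y$. Lemma B.1 and (14) give
$$\tfrac12a\|v\|^2-a\eta\|v\|\le(av)^TZ_U(Py)\lesssim\eta\|v\| .$$
Since $a\le2$, it follows that $a\le C''\eta/\Gamma$, with $C''$ depending only on $s$. For large $C_s$ this is below $1/12$, and Lemma 2.2 applies with $\delta=C''\eta/\Gamma$. ∎

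## C Lower bounds

The upper bounds in Theorem 3.5 follow from Theorem 3.4 and $\mathcal L\le2$. The failure event is negligible because $\eta/\Gamma\gtrsim n^{-1/2}$.

For the lower bounds, let $m=\lfloor d/\rho\rfloor\ge\lfloor\log n\rfloor$. Split the nodes into blocks of size between $m/3$ and $m$, using a single block if $d=n\rho$. There are no edges across blocks, so Assumption 3.1 holds. If there are several blocks then $\omega=2\rho$, so the bound involving $\omega$ only needs checking within blocks.

### C.1 The rate

Put $b=8\Gamma/\sqrt m$. For small $c$ we have $b\le\omega/4$. Give each block two communities, and write a node's weights on them as $(1\pm\sigma_i)/2$. Within a block, set
$$P_{ij}=\rho/2+b\sigma_i\sigma_j .$$
Assumption 3.2 holds. In each block, let a quarter of the nodes (rounded down) have $\sigma_i=1$, and equally many have $\sigma_i=-1$. There are $q\ge m/13$ of each. Call the remaining nodes *free*. There are at least $n/2$ free nodes.

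We check the separation for any values of $\sigma$ at the free nodes. Let $h=\theta-\theta_i$ move mass $\zeta$ out of the block of $i$, and change the difference of the two weights in that block by $\zeta'$. Then $\|h\|_1=\zeta+\max\{\zeta,|\zeta'|\}$. Using only the pure nodes of the block,
$$\|Wh\|^2\ge2q\big(\rho^2\zeta^2/4+b^2\zeta'^2\big)\ge\tfrac12qb^2\|h\|_1^2\ge\Gamma^2\|h\|_1^2 .$$

In the base model all free nodes have $\sigma_i=0$. In the $i$-th alternative, the free node $i$ has $\sigma_i=a:=\min\{1,\eta/(64\Gamma)\}$. These models are at mutual distance $a$ in $\mathcal L$. Each alternative changes at most $m$ edge probabilities, from $\rho/2$ by at most $ab$. So its Kullback–Leibler divergence from the base model is at most
$$4ma^2b^2/\rho\le(\log n)/16 .$$
Fano's method [28, Theorem 2.5] gives $R^*\gtrsim\min\{1,\eta/\Gamma\}$.

### C.2 The threshold

Let $\Gamma^2\le c\,\omega\sqrt d$. If $\omega\sqrt d\le\rho\log n$, Section C.1 already gives $R^*\gtrsim1$. So assume $\omega\sqrt d>\rho\log n$. We construct two well-separated communities that differ only along a direction that cannot be detected.

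**Construction.** Every block except the first is a single community with edge probability $\rho/2$. The first block consists of nodes $1,2,3$ and a set $J$ with $|J|\ge m/4$.

Let $r=\lceil32\log m\rceil$, and let $(g_j)_{j\in J}$ be uniform random signs. Choose $u_j\in\{\pm r^{-1/2}\}^r$ for $j\in J\cup\{0\}$ with two properties:

- $\langle u_j,u_k\rangle\le1/2$ for $j\ne k$.
- With probability at least $0.99$ over $g$, the matrix with rows $(1,\sqrt r\,u_j^T,g_j)$, $j\in J$, has smallest singular value at least $\sqrt m/4$. Call this event $\mathcal E$.

A random choice works. The first property follows from Hoeffding's inequality. The second follows from the lower bound $\sqrt{|J|}-C\sqrt r-x$ on the smallest singular value, valid with probability $1-2e^{-cx^2}$ [30, Theorem 5.39].

Put $b=\omega/200$ and $\gamma=24\Gamma/(b\sqrt m)$. Then $\gamma^2\lesssim c\rho/(\omega\sqrt d)$, so $\gamma^2\le1/r$ for small $c$. Set $u_1=u_2=u_3=u_0$ and
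$$\beta_1=1,\qquad\beta_2=-1,\qquad\beta_3=\pm1,\qquad\beta_j=\gamma g_j\quad(j\in J).$$
Within the first block, let
$$P_{ij}=\rho/2+b\langle u_i,u_j\rangle+b\beta_i\beta_j .$$
Each node of $J\cup\{1,2\}$ has its own community. Node 3 joins node 1 or node 2 according to the sign of $\beta_3$. All nodes are pure, Assumption 3.2 holds, and the block has rank at most $r+2$.

**Separation.** Give the community of node $i$ in the first block the feature $\phi=(1,u_i,\beta_i)$, and give all other communities $\phi=0$. The rows of $W$ indexed by $J$ are a linear function of these features. On $\mathcal E$, this linear map expands lengths by at least $b\gamma\sqrt m/4=6\Gamma$.

Each feature in the first block is at distance at least $1/3$ from the convex hull of the others. For $j\in J$, this is witnessed by the functional $\langle u_j,u\rangle$. For nodes 1 and 2, it is witnessed by $\langle u_0,u\rangle\pm\beta$. So if $h$ moves mass $\zeta$ away from one of these communities, then $\|Wh\|\ge2\Gamma\zeta=\Gamma\|h\|_1$. For the other blocks, $\|Wh\|\ge\zeta(\rho/2)\sqrt{m/3}\ge2\Gamma\zeta$. Thus on $\mathcal E$ the model lies in $\mathcal M$.

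**Indistinguishability.** We use the second moment method, as in [23]. Let $\mathbb P_\pm$ be the law of $A$ for $\beta_3=\pm1$, averaged over $g$. Let $\mathbb Q_\pm$ be the product law obtained by deleting the terms of $P$ that depend on $g$. These terms are $b\gamma^2g_jg_k$ for $j\ne k$ in $J$, and $\pm b\gamma g_j$ between $J$ and $\{1,2,3\}$. Denote the deleted term on the pair $e$ by $\Delta_e(g)$, and the variance of $A_e$ under $\mathbb Q_\pm$ by $v_e\ge\rho/5$.

Let $g'$ be an independent copy of $g$, and put $\tau_j=g_jg_j'$. Then
$$1+\chi^2(\mathbb P_\pm\|\mathbb Q_\pm)=\mathbb E\prod_e\Big(1+\frac{\Delta_e(g)\Delta_e(g')}{v_e}\Big)\le\mathbb E\exp(\tau^TG\tau+f^T\tau),$$
where $G$ has zero diagonal and
$$\|G\|_F\lesssim\frac{mb^2\gamma^4}\rho\lesssim\frac{\Gamma^4}{\omega^2d},\qquad \|f\|\lesssim\frac{\sqrt m\,b^2\gamma^2}\rho\lesssim\frac{\Gamma^2}{\sqrt{\rho d}}\lesssim\frac{\Gamma^2}{\omega\sqrt d}.$$
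For small $\|G\|_F$ we have $\mathbb Ee^{2\tau^TG\tau}\le e^{C\|G\|_F^2}$ [26], and always $\mathbb Ee^{2f^T\tau}\le e^{2\|f\|^2}$. By Cauchy–Schwarz, $\mathrm{TV}(\mathbb P_\pm,\mathbb Q_\pm)\le0.01$ for small $c$.

The laws $\mathbb Q_+$ and $\mathbb Q_-$ differ only on the pairs $\{1,3\}$ and $\{2,3\}$, so their distance is at most $4b\le0.04$. Conditioning on $\mathcal E$ changes each $\mathbb P_\pm$ by at most $0.01$. We therefore have two mixtures over $\mathcal M$ at total variation distance below $0.1$.

An estimate with $\mathcal L<1$ determines the partition, and hence the sign of $\beta_3$. So $R^*\ge0.45$. This completes the proof of Theorem 3.5. ∎

### C.3 Proof of Proposition 3.6

Use the single block $m=n$, the vectors $u_j$ and the signs $g$ of Section C.2, and $b=\rho/100$. Extend $g$ by zero outside $J$. For $a\in\{1,2\}$, let
$$P^{(a)}=\big(\rho/2+b\langle u_i,u_j\rangle\big)_{ij}+b\,(e_ag^T+ge_a^T).$$
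Node $a$ and each node of $J$ has its own community, and the other two nodes of $\{1,2,3\}$ share one. The rank is at most $r+3$.

The rows of $W$ indexed by $J$ are linear in the features $(1,u_j,0)$, $(1,u_0,0)$ and $(1,u_0,1)$. Each feature is at distance at least $1/3$ from the convex hull of the others, by the same functionals as before. So $\Gamma^2\gtrsim nb^2/r$ on $\mathcal E$.

Each $g_j$ affects only the edge $\{a,j\}$, and averages out. So the law of $A$, averaged over $g$, is the same for $a=1$ and $a=2$. After conditioning on $\mathcal E$, the two laws are within $0.02$ of each other. An estimate with $\mathcal L<1$ determines $a$, so the risk is at least $0.49$. ∎

## D Proof of Corollary 3.7

Constants in this section depend on $\alpha_0$. Each of the following three facts holds with probability $1-O(n^{-2})$.

**Memberships are nearly sparse.** Let $\theta\sim\mathrm{Dirichlet}(\alpha)$, and choose $k$ with probability $\theta_k$. Given $k$, we have $\theta\sim\mathrm{Dirichlet}(\alpha+e_k)$. So $1-\theta_k$ has mean at most $\alpha_0/(1+\alpha_0)$, and the renormalized remainder is an independent Dirichlet vector with smaller total parameter. Iterating, the expected mass outside the $s$ largest entries is at most $(\alpha_0/(1+\alpha_0))^s$. For a suitable $s\asymp\log n$, Markov's inequality shows that this mass is at most $1/n$ for every node.

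Let $h\in\mathcal H_\delta$ with $\delta\ge4/n$. The negative part of $h$ has mass $\delta/2$ and is dominated by some $\theta_i$. So $\delta/2\le\sqrt s\|h\|+1/n$, which gives $\|h\|\ge\delta/(4\sqrt s)$.

**Traits preserve these directions.** Let $k=1024s$. Since $r\ge Ck\log K$, we have $\frac12\|x\|\le\|\Xi^Tx\|\le\frac32\|x\|$ for all $x$ with at most $k$ nonzero entries [6]. Split $h$ into groups of $k$ entries in decreasing order of magnitude. The norms of all groups but the first sum to at most $\|h\|_1/\sqrt k$. Hence
$$\|\Xi^Th\|\ge\frac{\|h\|}2-\frac{2\|h\|_1}{\sqrt k}\ge\frac\delta{16\sqrt s}.$$

**Nodes span the traits.** We have $\Xi^T\Xi\succeq(K/4r)I$ by [30, Theorem 5.39], and $\mathbb E\,\theta\theta^T\succeq I/(K(1+\alpha_0))$. The vectors $\Xi^T\theta_j$ have norm at most 1, and $n-K\ge\max\{n/2,Cr\log n\}$. The matrix Chernoff bound [27] gives $\Xi^T\Theta^T\Theta\,\Xi\succeq(cn/r)I$.

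Since $\mathbf 1^Th=0$, we have $Wh=(\rho/2)\Theta\,\Xi\,\Xi^Th$. Combining the three facts,
$$\Gamma_\delta^2\gtrsim\frac{n\rho^2}{r\log n}\qquad\text{for all }\delta\ge4/n .$$
Take $\omega=2\rho$, $d=n\rho$ and $\delta=C'r\log n/\sqrt{n\rho}$ with $C'$ large. If $\delta\ge1/12$, the claim is trivial. Otherwise Assumption 3.1 and (5) hold, and Theorem 3.3 applies. ∎
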